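# Kronecker Product Covariance Estimation Without a Density: Universality of Existence, Uniqueness and Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximizer of the matrix normal likelihood when the $p\times q$ observations are not Gaussian and may be discrete. Soloveychik and Trushin showed that it exists and is unique once the number $n$ of centered samples exceeds $p/q+q/p$, provided the data have a density. We prove that this threshold is universal. Let $n$ be fixed, let $p/q\to\gamma$, and let the whitened entries be i.i.d. from any law with mean zero and variance one. If $n>\gamma+1/\gamma$, then with probability tending to one the estimator exists and is unique, and the spectrum of its relative error converges to a law that depends only on $n$ and $\gamma$. Below the threshold there is no unique maximizer. The proof combines a resampling argument with Connes' characterization of hyperfinite factors.

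## 1. Introduction

Matrix-valued measurements arise in wireless communications, genomics, imaging and recommendation systems. The matrices are typically large and few, so their covariance can only be estimated under a structural assumption. A common choice is the Kronecker product (KP) model $\Theta=P\otimes Q$, in which $P$ describes the rows and $Q$ the columns. It is usually fitted by maximizing the Gaussian likelihood with the Flip-Flop (FF) algorithm (Dutilleul, 1999).

The basic question is how many samples this procedure needs. Soloveychik and Trushin (2016) proved that $n>p/q+q/p$ centered samples suffice for existence and uniqueness. They count dimensions to show that the bad samples have Lebesgue measure zero. The argument covers every distribution with a density, but, as they point out, it carries no statistical guarantee. It also says nothing about counts, ratings or quantized signals, whose distributions are themselves supported on null sets.

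For unstructured covariances both issues are understood. Komlós (1967) showed that discrete random matrices are invertible with high probability, and the Marchenko–Pastur law describes the error of the sample covariance under a finite variance assumption. The main goal of this paper is to obtain both conclusions for the KP estimator, which has no closed form. We show that in high dimension neither its threshold nor its limiting error depends on the law of the noise.

Section 2 formulates the problem and Section 3 reviews earlier work. Section 4 states the results, outlines the argument and illustrates the difficulty on an example. Sections 5 and 6 contain the proofs.

### 1.1 Notations

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. All projections are orthogonal. For projections $R$ on $\mathbb R^p$ and $U$ on $\mathbb R^q$, the relative ranks are $|R|=\operatorname{rk}R/p$ and $|U|=\operatorname{rk}U/q$. We write $\operatorname{ad}(w)H=[w,H]=wH-Hw$. The abbreviation w.h.p. means "with probability tending to one". Positive constants $c,C$ do not depend on $p,q$.

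## 2. Setting and Problem Formulation

We observe
$$X_i=M+P_0^{1/2}Z_iQ_0^{1/2},\qquad i=1,\dots,n,$$
where $P_0,Q_0$ are arbitrary positive definite matrices and $Z_i$ are real $p\times q$ random matrices. The number $n$ is fixed, and $(p,q)$ runs through a sequence with $p\to\infty$ and $p/q\to\gamma\in(0,\infty)$. We call $z_{jl}=((Z_1)_{jl},\dots,(Z_n)_{jl})\in\mathbb R^n$ a *cell*.

**Assumption A.** The cells are independent, with mean zero and covariance $I_n$. The variables $\|z_{jl}\|^2$ are uniformly integrable over $j,l,p$.

This includes i.i.d. entries from any fixed standardized law.

Suppose first that $M=0$ is known. The estimator $\widehat\Theta$ minimizes
$$\ell(P\otimes Q)=\frac1n\sum_i\operatorname{Tr}(P^{-1}X_iQ^{-1}X_i^\top)+\ln\det(P\otimes Q).$$
The first-order conditions are
$$P=\frac1{nq}\sum_iX_iQ^{-1}X_i^\top,\qquad Q=\frac1{np}\sum_iX_i^\top P^{-1}X_i,\tag{1}$$
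and the FF applies these two updates alternately.

We measure the error by the empirical distribution $\widehat\nu$ of the logarithms of the eigenvalues of $\Theta_0^{-1}\widehat\Theta$, where $\Theta_0=P_0\otimes Q_0$. Its second moment is the squared geodesic distance from $\widehat\Theta$ to $\Theta_0$, divided by $pq$. By equivariance, we take $P_0=I$ and $Q_0=I$ in the proofs.

## 3. Existence, Uniqueness and Accuracy: State of the Art

- **Existence and uniqueness.** Roś et al. (2016) found gaps in the earlier sufficient conditions, and Soloveychik and Trushin (2016) obtained the bound $p/q+q/p$. Drton, Kuriki and Hoff (2021) refined it. Améndola et al. (2021) related the problem to stability in invariant theory, and Derksen and Makam (2021) determined the exact thresholds for all $p,q$. These thresholds concern generic data, so they do not apply to laws with atoms.

- **Accuracy.** Franks et al. (2026) proved near-optimal error bounds for Gaussian data when $n$ exceeds $\max(p/q,q/p)$ by logarithmic factors. He and Cheng (2026) need only $n\ge C\max(p/q,q/p)$, again for Gaussian data and with an unspecified constant. Sung and Hoff (2025) prove convergence of the estimator when $n$ grows with the dimensions.

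To our knowledge, no earlier work reaches the threshold $p/q+q/p$ for a general noise law, for either existence or accuracy.

## 4. Main Results and Arguments

### 4.1 The Main Statement

**Theorem 1.** *Let Assumption A hold and let the mean be known.*

1. *If $n<\gamma+1/\gamma$, then for all large $p$ the function $\ell$ has no unique minimum, whatever the data.*
2. *If $n>\gamma+1/\gamma$, then w.h.p. $\ell$ has a unique minimum, and the FF converges to it from any starting point.*
3. *If $n>\gamma+1/\gamma$, there is a probability measure $\nu_{n,\gamma}$, depending only on $n$ and $\gamma$ and with all moments finite, such that $\widehat\nu\to\nu_{n,\gamma}$ in probability, weakly and in all moments. In particular,*
$$\frac1{pq}\big\|\ln(\Theta_0^{-1/2}\widehat\Theta\,\Theta_0^{-1/2})\big\|_F^2\ \longrightarrow\ \int t^2\,d\nu_{n,\gamma}(t)<\infty .$$

**Remark 1.** For an unknown mean the threshold is $\gamma+1/\gamma+1$. As in Soloveychik and Trushin (2016), centering amounts to multiplying each cell by an $(n-1)\times n$ matrix with orthonormal rows. This preserves Assumption A. The limit law is then $\nu_{n-1,\gamma}$ shifted by $\ln(1-1/n)$.

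The theorem rests on a geometric statement: in no pair of orthonormal bases do the samples share a large block that is nearly zero. Put
$$m(R,U)=\frac1{npq}\sum_i\|RZ_iU\|_F^2 .$$

**Theorem 2.** *Let Assumption A hold and let $n>\gamma+1/\gamma$. There is $c\in(0,1]$ such that w.h.p.*
$$m(R,U)\ge c\min(|R|,|U|)$$
*for all projections with $|R|+|U|+c\min(|R|,|U|)\ge1$.*

This is a quantitative form of the inequality $\dim\sum_iZ_iE>(p/q)\dim E$ for proper non-zero subspaces $E$, on which Soloveychik and Trushin base their proof.

### 4.2 Sketch of the Proof

- **Small subspaces.** If $|U|$ or $|R|$ is small, the block has far fewer entries than the data. Averaging then makes a net argument possible. We use the compressible/incompressible decomposition of Rudelson and Vershynin (2008) and the random rounding of Livshyts (2021).

- **From zero blocks to commutants.** The samples converge in moments to a tuple of operators. We solve (1) for this tuple using the potential of Gurvits (2004). Large zero blocks then correspond to projections commuting with a certain von Neumann algebra.

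- **Few candidates.** This algebra is not hyperfinite. By a theorem of Connes (1976), the matrices that nearly commute with it lie near a space whose dimension is an arbitrarily small fraction of $pq$.

- **Resampling.** We resample a small fraction of the cells. The candidates can be listed beforehand, and there are few enough for a union bound. For each one, Lindeberg's method (see Chatterjee, 2006) replaces the resampling noise by Gaussian noise, for which dimension counting works.

Playing a spectral gap against a small deformation is an idea of Popa (2007). Combining small entropy with concentration is in the spirit of Hayes (2022).

### 4.3 $n=3$, $p=q$ Case Study

Let the entries equal $0$ with probability $0.99$ and $\pm10$ with probability $0.005$ each. Any fixed block vanishes with probability at least $0.99^{3p^2}$. An $\eta$-net of pairs of half-dimensional subspaces has about $\eta^{-p^2/2}$ elements. So a direct union bound fails.

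Comparing moments with the Gaussian case is not enough either. Take $Z_i=\sqrt2\operatorname{diag}(G_i,G_i')$ with independent standard Gaussian blocks of half the size. All normalized traces of words in the $Z_i$ and $Z_i^\top$ have the same limits as for full Gaussian matrices. Yet the two blocks can be rescaled separately, so the minimum is not unique.

### 4.4 Remarks

For rational $\gamma\ne1$ the number $\gamma+1/\gamma$ is not an integer, so Theorem 1 decides every $n$. We do not treat the boundary $n=\gamma+1/\gamma$, unbounded aspect ratios, or Tyler's estimator. The proof uses compactness and gives no rate of convergence. Item 3 concerns the distribution of the eigenvalues and does not bound the extreme ones by a constant.

## 5. Proof of Theorem 2

Throughout this section $n>\gamma+1/\gamma$.

### 5.1 Small Subspaces

**Proposition 1.** *There are $\varepsilon,c>0$ and $\delta\in(0,1/2)$ such that w.h.p. $m(R,U)\ge c|U|$ whenever $|U|\le\delta$ and $|R|\ge1-(1+\varepsilon)|U|$. The same holds with $R$ and $U$ interchanged.*

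*Proof.* The second claim follows from the first by transposition. Let $\mathbf Z:\mathbb R^q\otimes\mathbb R^n\to\mathbb R^p$ be the matrix whose $j$th row is $(z_{j1},\dots,z_{jq})$. A vector in its domain consists of $q$ blocks of length $n$. We work on the event $\|\mathbf Z\|_F^2\le2npq$, which holds w.h.p.

To *round* a matrix at level $\eta$ is to replace its entries, independently and without bias, by adjacent multiples of $\eta/\sqrt q$. If the matrix has $k$ columns and both its dimensions are at most $nq$, the error $E$ satisfies
$$\mathbb E\|E\|\le C\eta,\qquad \mathbb E\|TE\|_F^2\le \frac{\eta^2k}{4q}\|T\|_F^2\quad\text{for every fixed }T.\tag{2}$$

*Step 1: one vector.* For unit $v$, the entries of $\mathbf Zv$ are independent with variance one, and their squares are uniformly integrable. To see this, split each cell into a bounded centered part and a remainder of small variance. The bounded parts give a sum with bounded fourth moment.

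Hence each entry exceeds $1/2$ in absolute value with probability bounded below. So for some $c_0\in(0,1)$ and every $v\ne0$,
$$\mathbb P\big(\|\mathbf Zv\|\le c_0\sqrt p\,\|v\|\big)\le e^{-c_0p}.\tag{3}$$

*Step 2: almost null vectors are spread.* Call $v$ *$\kappa$-spread* if it is at distance at least $\kappa\|v\|$ from every vector supported on at most $\kappa q$ blocks. We claim that for some $\kappa>0$, w.h.p. every unit $v$ with $\|\mathbf Zv\|\le c_0\sqrt p/4$ is $\kappa$-spread.

Suppose such a $v$ is not $\kappa$-spread, and round it at level $\eta_0=c_0/(4\sqrt{2n})$. By Cauchy–Schwarz, the expected number of non-zero coordinates of the result $v'$ is at most $2n\kappa q/\eta_0$. By (2) and Markov's inequality, some outcome has at most $8n\kappa q/\eta_0$ non-zero coordinates and satisfies $\|\mathbf Zv'\|\le c_0\sqrt p/2$. Also $1/2\le\|v'\|\le2$.

For small $\kappa$ there are at most $e^{c_0p/2}$ grid vectors with this sparsity and norm. A union bound with (3) proves the claim.

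*Step 3: one frame.* Let $V$ be a fixed $nq\times k$ matrix with singular values in $[1/2,2]$, whose range consists of $\kappa/2$-spread vectors. Let $\xi$ be the $j$th row of $\mathbf ZV$, let $\varphi_l$ be the characteristic function of $z_{jl}$, and let $g\sim N(0,I_k)$. Then
$$\mathbb E\,e^{-\|\xi\|^2/2\eta^2}=\mathbb E\prod_l\varphi_l\big((Vg)_l/\eta\big).$$
Uniform integrability gives $|\varphi_l(u)|\le e^{-\|u\|^2/4}$ for $\|u\|\le c_1$.

The blocks of $Vg$ of norm at most $\|Vg\|\sqrt{2/(\kappa q)}$ have total squared norm at least $\kappa^2\|g\|^2/16$. If $\|g\|\le c_2\eta\sqrt q$, the bound on $\varphi_l$ applies to all of them. Therefore
$$\mathbb E\,e^{-\|\xi\|^2/2\eta^2}\le\mathbb E\,e^{-\kappa^2\|g\|^2/64\eta^2}+2^{k/2}e^{-c_2^2\eta^2q/4}\le(C\eta)^k,$$
provided $k\le n\delta q$ and $\delta$ is small in terms of $\eta$. The rows are independent, so for any fixed $C_1$,
$$\mathbb P\big(\|\mathbf ZV\|_F^2\le C_1\eta^2pk\big)\le(C\eta)^{pk}.\tag{4}$$
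Here and in Step 4, $C$ does not depend on $\eta$ or $\delta$.

*Step 4: the union bound.* Choose $\varepsilon$ with $n\ge(1+\varepsilon)p/q+q/p+2\varepsilon$ for large $p$. Suppose that $R,U$ are as in the statement, that $\operatorname{rk}U=d\ge1$, and that $\sum_i\|RZ_iU\|_F^2<\varepsilon\eta^2dp$.

The kernel of $(I-R)\mathbf Z$ in $\operatorname{ran}U\otimes\mathbb R^n$ has dimension at least $d(q/p+2\varepsilon)$. On this kernel, $\mathbf Z$ has fewer than $\varepsilon d$ singular values above $\eta\sqrt p$. Put $k=\lceil d(q/p+\varepsilon)\rceil\le nd$. We obtain matrices $F$ and $D$, of sizes $q\times d$ and $nd\times k$ and with orthonormal columns, such that
$$V=(F\otimes I_n)D\quad\text{satisfies}\quad\|\mathbf ZV\|\le\eta\sqrt p .$$
For small $\eta$, Step 2 shows that the range of $V$ is $\kappa$-spread.

Round $F$ and $D$ at level $\eta$, and put $V'=(F'\otimes I)D'$. Then
$$V'-V=((F'-F)\otimes I)D'+(F\otimes I)(D'-D).$$
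By (2), some outcome has $\|F'-F\|+\|D'-D\|\le C\eta$ and $\|\mathbf ZV'\|_F^2\le C_1\eta^2pk$. For small $\eta$, this $V'$ meets the hypotheses of Step 3.

Counting lattice points in balls gives at most $(C/\eta)^{dq}$ choices of $F'$ and $(C\sqrt{q/d}/\eta)^{ndk}$ choices of $D'$. The second number is at most $e^{dq}$ when $\delta$ is small in terms of $\eta$. Since $pk\ge dq+\varepsilon dp$, (4) bounds the probability of failure at rank $d$ by $(C\eta^\varepsilon)^{dp}$. Choose $\eta$ to make this at most $e^{-dp}$, then choose $\delta$, and sum over $d$. ∎

### 5.2 Additional Notations

A *tracial algebra* is a von Neumann algebra $\mathcal U$ with a faithful normal tracial state $\tau$. Its norms are $\|w\|_r=\tau(|w|^r)^{1/r}$. We fix complementary non-zero projections $e,f$.

A *tuple* is $x=(x_1,\dots,x_n)$ with $x_i\in e\,\mathcal Uf$. We write $\|x\|=\max_i\|x_i\|$ and $\|x\|_2^2=\sum_i\|x_i\|_2^2$. For projections $R\le e$ and $U\le f$, put
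$$|R|=\frac{\tau(R)}{\tau(e)},\qquad|U|=\frac{\tau(U)}{\tau(f)},\qquad m_x(R,U)=\sum_i\|Rx_iU\|_2^2 .$$
The samples define a tuple in $M_{p+q}(\mathbb C)$ by placing $\sqrt{(p+q)/(npq)}\,Z_i$ in the upper right corner. For this tuple $m_x=m$.

We use two standard constructions.

- The closed densely defined operators affiliated with $\mathcal U$ form a $*$-algebra (see Nelson, 1974). Its injective elements are invertible. The left and right supports of any element have equal trace.
- The *ultraproduct* of a sequence of tracial algebras consists of norm-bounded sequences, modulo those that are $\|\cdot\|_2$-null along a free ultrafilter. Its projections lift to sequences of projections.

Call an array of cells *tame* if the cells are independent, centered, have covariance $I_n$, and have sub-Gaussian norm $O(\ln p)$.

**Fact 1.** *For tame arrays, the trace of every word in $x_i,x_i^*,e$ converges in probability to a limit depending only on $n$ and $\gamma$. Complex Gaussian arrays have the same limits. Moreover, $\mathbb E\|x\|^r\le C_r(\ln p)^r$ for every $r$, and $\|x\|\le K$ w.h.p. for some $K=K(n,\gamma)$.*

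The convergence is the usual moment computation for Wigner matrices (Anderson, Guionnet and Zeitouni, 2010, Section 5.4). The leading terms involve only the covariances of the cells, and all other terms lose a power of $p$. The moment bound follows from a net argument. The last bound follows from Bandeira and van Handel (2016) after truncation at $\ln^2p$.

Under Assumption A, truncate the cells at norm $\ln p$ and standardize them again. This gives a tame array that still satisfies Assumption A, and its tuple $x'$ obeys
$$\|x-x'\|_2\to0\quad\text{in probability}.\tag{5}$$

A *model* is a deterministic, norm-bounded sequence of matrix tuples with the limiting traces of Fact 1. It defines a tuple $x$ in the ultraproduct $\mathcal U$ of the matrix algebras. The algebra $\mathcal M=W^*(x,e)$ is determined by the traces, so it is the same for all models. Only its position inside $\mathcal U$ varies.

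For a model with real matrices, an element of $\mathcal U$ is *real* if entrywise conjugation fixes it. This notion extends to affiliated operators. It is preserved by polar decomposition, spectral projections and $\|\cdot\|_2$-limits. **For real matrices and real models, all projections and scalings of tuples below are understood to be real.**

**Definition 1.** A tuple is *stable* if $m_x(R,U)>0$ for all non-zero $R,U$ with $|R|+|U|\ge1$. Let $c\in(0,1]$ and let $h:(0,1]\to(0,1]$ be nondecreasing. The tuple is *$(c,h)$-expanding* if
$$m_x(R,U)\ge h(\min(|R|,|U|))$$
for all non-zero $R,U$ with $|R|+|U|+c\min(|R|,|U|)\ge1$. A model has either property if its tuple in the ultraproduct does.

Suppose that a norm-bounded sequence of tuples satisfies the expansion inequality whenever $\min(|R|,|U|)\ge\delta_k$, where $\delta_k\to0$. Lifting projections shows that its ultraproduct is $(c/2,h(\cdot/2))$-expanding, and hence stable.

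### 5.3 Arrays with a Gaussian Component

The next lemma is a metric version of the dimension count of Soloveychik and Trushin.

**Lemma 1.** *Let $Z=\sqrt{1-\sigma}\,Z'+\sqrt\sigma\,G$, where $\sigma\in(0,1]$ is fixed, $Z'$ is tame, and $G$ is an independent standard Gaussian array. There are sets $\mathcal T_p$ containing the tuple of $Z$ w.h.p., such that every sequence chosen from them, along any subsequence, is an expanding real model. The analogue over $\mathbb C$ holds for complex Gaussian arrays.*

*Proof.* Fix $c\in(0,1]$ with $npq-(1+c)(p^2+q^2)\ge cpq$ for large $p$, and fix $\delta>0$. Consider relative ranks $s,t\ge\delta$ with $s+t+c\min(s,t)\ge1$.

For fixed $R,U$ of these ranks, the blocks $RG_iU$ contain $nstpq$ independent Gaussian variables. Hence
$$\mathbb P\big(m(R,U)\le\eta^2\big)\le(C\eta)^{nstpq},$$
where $C$ depends on $\delta,\sigma$ but not on $\eta$.

The pairs $(R,U)$ have an $\eta$-net in operator norm of size at most $(C/\eta)^{s(1-s)p^2+t(1-t)q^2}$ (Szarek, 1982). When $\|x\|\le K$, moving to the net changes $\sqrt m$ by $O(\eta)$. Since $1-s\le(1+c)t$ and $1-t\le(1+c)s$,
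$$nstpq-s(1-s)p^2-t(1-t)q^2\ge c\delta^2pq .$$
So for a small $\eta=\eta(\delta)$, a union bound over the nets and ranks gives $m\ge\eta^2$ w.h.p.

Apply this with $\delta=2^{-j}$, $j\ge1$, to define $h$. Let $\mathcal T_p$ impose a slowly growing number of these events and of the trace approximations in Fact 1, together with $\|x\|\le K$. Over $\mathbb C$, both exponents double. ∎

### 5.4 Balanced Tuples

A *scaling* is a pair of positive injective operators $a,b$ affiliated with $e\,\mathcal Ue$ and $f\,\mathcal Uf$. It sends $x$ to $y=a^{1/2}xb^{1/2}$. It is a *balancing*, and $y$ is *balanced*, if
$$\sum_iy_iy_i^*=e/\tau(e),\qquad\sum_iy_i^*y_i=f/\tau(f).\tag{6}$$
For matrices, (6) is (1) with $a=P^{-1}$ and $b=Q^{-1}$. In general, let $\theta(y)$ be the sum of the $\|\cdot\|_1$-norms of the errors in the two equations (6).

**Lemma 2.** *Suppose $x$ has a balancing $(a,b)$, with balanced tuple $y$.*

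1. *If $m_x(R,U)=0$ and $|R|+|U|\ge1$, then $|R|+|U|=1$, and some projection of trace $|U|$ commutes with $e$ and all $y_i$.*
2. *If $x$ is stable, no projection other than $0$ and $1$ commutes with $e$ and all $y_i$.*
3. *If $x$ is stable, every balancing has the form $(\lambda a,b/\lambda)$ with $\lambda>0$.*

*Proof.* Suppose $Rx_iU=0$ for all $i$. The range projections $R'$ of $a^{-1/2}R$ and $U'$ of $b^{-1/2}U$ have the same traces as $R$ and $U$, and $R'y_iU'=0$. The converse holds in the same way, so we may work with $y$ in place of $x$. By (6),
$$m_y(e-R,f-U)=1-|R|-|U|+m_y(R,U).\tag{7}$$

In item 1, both sides of (7) must vanish. Then $e-R+U$ commutes with $y_i$ and has trace $|U|$.

In item 2, let $\Pi$ be a commuting projection, and take $R=e(1-\Pi)$ and $U=f\Pi$. Both masses in (7) vanish, so $|U|=1-|R|=\tau(\Pi)$. Stability forces $\tau(\Pi)\in\{0,1\}$.

For item 3, suppose $uyv$ is also balanced. Unitary factors preserve (6), so by polar decomposition we may take $u,v$ positive. Define a probability measure on $(0,\infty)^2$ by $\mu(I\times J)=m_y(1_I(u),1_J(v))$. The corresponding measure for $uyv$ is $s^2t^2\,d\mu(s,t)$. By (6), the two measures have the same marginals.

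For $\lambda>0$, the difference
$$\mu\{s>\lambda,\ t\ge1/\lambda\}-\mu\{s\le\lambda,\ t<1/\lambda\}$$
depends only on the marginals. We have $st>1$ on the first set and $st<1$ on the second, so both sets are null. By (7) and stability, $1_{(\lambda,\infty)}(u)\in\{0,e\}$ for every $\lambda$. Thus $u$ is a scalar, and $v$ is its reciprocal. ∎

For bounded invertible $a,b$, let $\alpha,\beta:(0,1)\to\mathbb R$ be the nonincreasing quantile functions of $\ln a$ and $\ln b$. Thus the spectral projections $\{\ln a\ge\alpha(u)\}$ and $\{\ln a\le\alpha(u)\}$ have relative ranks at least $u$ and $1-u$.

**Lemma 3.** *Let $x$ be $(c,h)$-expanding with $\|x\|_2\le2$, and let $y=a^{1/2}xb^{1/2}$. Put $u_*=\min(u,1-u)$ and $t(u)=1-u-cu_*/2$. Then*
$$e^{\alpha(u)+\beta(t(u))}\,h(u_*/2)\le\|y\|_2^2 .\tag{8}$$
*If $0<\delta<1/2$ and $\theta(y)\le c\delta/16$, then for all $u\in[\delta,1-\delta]$,*
$$|\alpha(u)-\alpha(\tfrac12)|+|\beta(u)+\alpha(\tfrac12)|\le C\ln\frac1\delta\,\ln\frac1{\delta h(\delta/4)},\tag{9}$$
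*where $C$ depends only on $c$.*

*Proof.* For (8), apply expansion to $\{\ln a\ge\alpha(u)\}$ and $\{\ln b\ge\beta(t(u))\}$, noting that $\min(u,t(u))\ge u_*/2$.

Next let $u'=u+cu_*/4$, $R=\{\ln a\le\alpha(u')\}$ and $U=\{\ln b\le\beta(t(u))\}$. Then
$$4e^{\alpha(u')+\beta(t(u))}\ge m_y(R,U)\ge m_y(R,f)-m_y(e,f-U)\ge cu_*/4-\theta(y).$$
Also $\|y\|_2^2\le1+\theta(y)$ and $\alpha(u')\le\alpha(u)$. So for $u\in[\delta/2,1-\delta]$, both $\alpha(u)+\beta(t(u))$ and $\alpha(u')+\beta(t(u))$ are at most $C\ln(1/(\delta h(\delta/4)))$ in absolute value.

The steps $u\mapsto u'$ cross this interval in $O(\ln(1/\delta))$ moves, which bounds the oscillation of $\alpha$. The values $t(u)$ cover $[\delta,1-\delta]$, which gives the bound on $\beta$. ∎

Call a scaling *normalized* if $\tau((e+a)^{-1})=\tau(e)/2$, with the inverse taken in the corner. Exactly one pair $(\lambda a,b/\lambda)$ is normalized. By (9), along any sequence of normalized scalings as in Lemma 3 with $\theta(y)\to0$, the spectral laws of $\ln a$ and $\ln b$ are tight.

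To pass to limits, put $A=(e+a)^{-1}$ and $B=(f+b)^{-1}$. The relation $y=a^{1/2}xb^{1/2}$ is equivalent to
$$A^{1/2}yB^{1/2}=(e-A)^{1/2}x(f-B)^{1/2}.\tag{10}$$
When $x$ and $y$ stay bounded in norm, (10) passes to $\|\cdot\|_2$-limits and to ultraproducts. Tightness ensures that the limits of $A$ and $B$ have no atoms at $0$ or $1$, so they again define a scaling. If $\theta(y)\to0$, it is a balancing.

### 5.5 The Balanced Algebra

**Fact 2** (Connes, 1976, Theorem 5.1). *Let $\mathcal B$ be a $\mathrm{II}_1$ factor with separable predual. Suppose that for every finite subset of $\mathcal B$ there are Hilbert–Schmidt operators on $L^2(\mathcal B)$, of Hilbert–Schmidt norm one, whose commutators with that subset are arbitrarily small in this norm. Then $\mathcal B$ has a hypertrace and is hyperfinite.*

**Proposition 2.** *The limiting tuple $x$ has a normalized balancing $(a,b)$ affiliated with $\mathcal M$. The corresponding $A$, $B$ and $y_i$ are $\|\cdot\|_2$-limits of polynomials in $x,x^*,e$ with real coefficients. The algebra $\mathcal B=W^*(y,e)$ contains finitely many self-adjoint elements $v_j$ with*
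$$\sum_j(v_j\otimes1-1\otimes v_j^{\rm op})^2\ge2\quad\text{in }\mathcal B\,\bar\otimes\,\mathcal B^{\rm op}.\tag{11}$$

*Proof.* By Lemma 1, we may place $\mathcal M$ in the ultraproduct $\mathcal U$ of a complex model that is $(c,h)$-expanding.

*Approximate balancings.* We have $n>\max(\gamma,1/\gamma)$. So the Marchenko–Pastur law shows that $\sum x_ix_i^*$ and $\sum x_i^*x_i$ are invertible in their corners. Starting from $b=f$, run the FF in $\mathcal M$:
$$a\leftarrow\Big(\tau(e)\sum_ix_ibx_i^*\Big)^{-1},\qquad b\leftarrow\Big(\tau(f)\sum_ix_i^*ax_i\Big)^{-1}.$$
The iterates are norm limits of real polynomials. After $T\ge1$ updates we have $\|\ln a\|+\|\ln b\|\le CT$, and one equation in (6) holds exactly. In particular $\|y\|_2=1$, and $\|y\|$ is bounded uniformly in $T$.

Let $D=\int\alpha+\int\beta$. Before an update of $a$, put $S=\tau(e)\sum y_iy_i^*$, so that $\tau(S)=\tau(e)$. By multiplicativity of the Fuglede–Kadison determinant, the update increases $D$ by $-\tau(\ln S)/\tau(e)$. By Pinsker's inequality, this is at least $\theta(y)^2/2$. The same holds for updates of $b$.

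On the other hand, (8) and $\beta(1-u)\le\beta(t(u))$ give, for every $\delta\in(0,1/2)$,
$$D=\int_0^1\big(\alpha(u)+\beta(1-u)\big)\,du\le-\ln h(\delta/2)+2\delta CT .$$
Hence $D=o(T)$, and $\theta(y)\to0$ along a subsequence. Normalize the scalings in this subsequence.

*Convergence.* The corresponding pairs $(A,B)$ form a Cauchy sequence in $\|\cdot\|_2$. Otherwise two subsequences stay apart, and by (10) they define two distinct normalized balancings of $x$ in an ultrapower of $\mathcal U$. But $x$ is stable there, which contradicts Lemma 2(3).

The limit defines $(a,b)$. The scaled tuples converge in measure and are uniformly bounded, so they converge in $\|\cdot\|_2$ to a balanced tuple $y$.

*The gap.* By Lemma 2(2), only scalars in $\mathcal U$ commute with $\mathcal B$. In particular, $\mathcal B$ is a factor.

Suppose $\mathcal B$ were generated by an increasing sequence of finite-dimensional algebras. Each of them commutes with a projection of trace $1/2$ in the $\mathrm{II}_1$ factor $\mathcal U$. A diagonal choice of representing sequences would give such a projection commuting with all of $\mathcal B$, which is impossible.

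So $\mathcal B$ is a non-hyperfinite $\mathrm{II}_1$ factor. By Fact 2, for some finite family, which we may take self-adjoint, $\sum_j\operatorname{ad}(v_j)^2$ is bounded below on the Hilbert–Schmidt operators. These form the space $L^2(\mathcal B\,\bar\otimes\,\mathcal B^{\rm op})$. Rescaling the $v_j$ gives (11). ∎

Since $\mathcal M$ does not depend on the model, the same $a,b,y$ and $\mathcal B$ are available in the ultraproduct of every model. In a real model, $a$, $b$ and $y$ are real.

### 5.6 Large Subspaces

**Lemma 4.** *Let Assumption A hold and let $r>0$. There are $\rho>0$ and sets $\mathcal G_p$ containing $x$ w.h.p. with the following property. For any product measure on the cells, and any two subsets of $\mathcal G_p$ at $\|\cdot\|_2$-distance at least $r$, the product of their measures is at most $e^{-\rho pq}$.*

*Proof.* Let $\mathcal G_p$ consist of the tuples in which every set of at most $\rho_0pq$ cells contributes at most $r^2/5$ to $\|x\|_2^2$. For small $\rho_0$, uniform integrability and the weak law of large numbers show that $x\in\mathcal G_p$ w.h.p.

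Two members of $\mathcal G_p$ at distance at least $r$ differ in more than $\rho_0pq$ cells. The bounded differences inequality for the Hamming distance (McDiarmid, 1989) gives the claim with $\rho=\rho_0^2/2$. ∎

**Proposition 3.** *For every $\delta\in(0,1/2)$ there is $\eta>0$ such that w.h.p. $m(R,U)\ge\eta$ whenever $|R|,|U|\ge\delta$ and $|R|+|U|\ge1-\eta$.*

*Proof.* The function $\sqrt{m_x(R,U)}$ is $1$-Lipschitz in $x$ for $\|\cdot\|_2$. So by (5) we may assume that the array is tame.

Let $\mathcal E_\eta$ be the event that the conclusion fails. It is enough to show that
$$\mathbb P(\mathcal E_{\eta_p})\to0\quad\text{for every sequence }\eta_p\to0.\tag{12}$$
Indeed, (12) yields a fixed $\eta$ with $\mathbb P(\mathcal E_\eta)\le1/2$ for all large $p$. The set $\mathcal E_{\eta/4}$ is at distance at least $\sqrt\eta/2$ from the complement of $\mathcal E_\eta$. Lemma 4 then gives $\mathbb P(\mathcal E_{\eta/4})\to0$.

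Put $\zeta=\delta/100$. The constants below are chosen in the order in which they appear.

*Step 1: resampling.* Choose self-adjoint polynomials $v_j'$ with $\sum_j\|v_j'-v_j\|_2\le\zeta/100$ in $\mathcal M$.

Let $x^0$ be a copy of the random tuple. Obtain $x$ from it by replacing each cell, independently with probability $\sigma$, by a fresh copy. Then $x$ has the required law, and $\|x-x^0\|_2^2\to2\sigma$ in probability. Polynomials are $\|\cdot\|_2$-Lipschitz on $\{\|x\|\le K\}$. So we can fix $\sigma>0$ such that w.h.p.
$$\sum_j\|v_j'(x)-v_j'(x^0)\|_2\le\zeta/100 .\tag{13}$$

Given its old value $z^0$, a cell has mean $(1-\sigma)z^0$ and covariance $\sigma I+\sigma(1-\sigma)z^0z^{0\top}$. Define a surrogate tuple $x^G$ with cells
$$z^G=\Big(1-\sigma+\sqrt{\sigma(1-\sigma)}\,g_0\Big)z^0+\sqrt\sigma\,g,$$
where $g_0\sim N(0,1)$ and $g\sim N(0,I_n)$ are drawn independently for each cell. These cells have the same conditional means and covariances. Lemma 1 applies to $x^G$. Let $\mathcal T_p$ be the resulting sets.

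*Step 2: a test function.* The elements $w_0=e$ and $w_i=y_i+y_i^*$ generate $\mathcal B$. For each integer $N\ge1$, choose real self-adjoint polynomials $w_i^N$ with $\sum_i\|w_i^N-w_i\|_2\le1/N$ in $\mathcal M$.

For a real matrix tuple $x$ and a real symmetric matrix $H$ with $\|H\|\le1$, put $\bar H=H-\tau(H)I$ and
$$L=\sum_i\operatorname{ad}(w_i^N(x))^2,\qquad J=(1+NL)^{-1},\qquad\Phi(x,H)=\langle\bar H,J\bar H\rangle\in[0,1].$$
The inner product is that of $\|\cdot\|_2$.

For self-adjoint $w$, the map $\exp(-t\operatorname{ad}(w)^2)$ is a Gaussian average of unitary conjugations. By the Trotter formula and $J=\int_0^\infty e^{-t}e^{-tNL}dt$, the map $J$ is therefore a contraction in operator norm. It also preserves the trace and real symmetry. Since $L\ge0$, every real symmetric $W$ satisfies
$$\Phi(x,H)\ge2\langle\bar H,W\rangle-\|W\|_2^2-N\langle W,LW\rangle.\tag{14}$$

We claim that for some $N\ge4/\zeta$ and all large $p$,
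$$\Phi(x,H)\le\zeta\quad\text{for all }x\in\mathcal T_p\text{ and all }H.\tag{15}$$
If not, choose for each $N\ge4/\zeta$ a violating pair $(x,H)$, in increasing dimensions. Take the dimensions large enough that $\sum_i\|w_i^N(x)-w_i^{N'}(x)\|_2\le3/N'$ for all $N'\le N$. The matrix $W=J\bar H$ then satisfies
$$\tau(W)=0,\qquad\|W\|\le2,\qquad\|W\|_2>\zeta,\qquad\langle W,LW\rangle\le1/N .$$
In the ultraproduct over $N$, these matrices define a non-scalar real self-adjoint element $W$. It satisfies $\sum_i\|[w_i,W]\|_2\le16/N'$ for every $N'$, so its spectral projections commute with $\mathcal B$. The model is stable, so this contradicts Lemma 2(2).

Fix $N$ as in (15).

*Step 3: one matrix $H$.* Differentiate $\Phi$ three times with respect to the entries of $x$ in one cell. Every derivative of $w_i^N(x)$ has bounded rank. So every derivative of $L$ maps contractions to matrices of bounded rank and of norm at most $C(1+\|x\|)^C$.

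Each term of the third derivative of $\Phi$ is the inner product of $J\bar H$ with a matrix in the range of a derivative of $L$. The trace is normalized, so the third derivative is at most $C(1+\|x\|)^C/p$, uniformly in $H$.

Conditionally on $x^0$, replace the cells of $x$ by those of $x^G$ one at a time. The first two Taylor terms cancel in conditional expectation. Cells enter the tuple with a factor $O(p^{-1/2})$, and all intermediate arrays are tame. Summing the $pq$ remainders and using Fact 1, we get
$$\mathbb E\sup_H\Big|\mathbb E\big[\Phi(x,H)-\Phi(x^G,H)\,\big|\,x^0\big]\Big|\le C(\ln p)^Cp^{-1/2}.$$
Together with (15), this shows that w.h.p. $\mathbb E[\Phi(x,H)\mid x^0]\le2\zeta$ for all $H$. For such $x^0$ and each $H$, the event $\Phi\le4\zeta$ has conditional probability at least $1/2$.

By the resolvent identity, $\Phi(\cdot,H)$ is $\|\cdot\|_2$-Lipschitz on $\{\|x\|\le K\}$, uniformly in $H$ and $p$. So within this set, $\{\Phi\le4\zeta\}$ and $\{\Phi\ge5\zeta\}$ are at distance at least a fixed $r>0$. Take $\mathcal G_p$ and $\rho$ from Lemma 4, and intersect $\mathcal G_p$ with $\{\|x\|\le K\}$.

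Given $x^0$, the law of $x$ is a product measure, and w.h.p. it gives $\mathcal G_p$ mass at least $3/4$. Hence, w.h.p. over $x^0$, every $H$ satisfies
$$\mathbb P\big(x\in\mathcal G_p,\ \Phi(x,H)\ge5\zeta\,\big|\,x^0\big)\le4e^{-\rho pq}.\tag{16}$$

*Step 4: the candidates.* Choose further self-adjoint polynomials $v_j''$ with $\sum_j\|v_j''-v_j\|_2\le\zeta/100$. Let $\mathcal S\subset M_{p+q}(\mathbb C)$ be the spectral subspace of $\sum_j\operatorname{ad}(v_j''(x^0))^2$ for the interval $[0,1]$. Every matrix $W$ satisfies
$$\operatorname{dist}(W,\mathcal S)\le\sum_j\|[v_j''(x^0),W]\|_2 ,\tag{17}$$
where distances are taken in $\|\cdot\|_2$.

The normalized trace of the map $W\mapsto uWu'$ is $\tau(u)\tau(u')$. So by Fact 1, the spectral law of $\sum_j\operatorname{ad}(v_j''(x^0))^2$ converges in probability to that of $\sum_j(v_j''\otimes1-1\otimes v_j''^{\,\rm op})^2$. As $v_j''\to v_j$ in $\|\cdot\|_2$, this element converges in $\|\cdot\|_1$ to the one in (11). Its spectral mass on $[0,1]$ therefore tends to zero. Thus the choice of $v_j''$ can make $\dim\mathcal S/pq$ smaller than any given constant w.h.p. This choice does not affect $\sigma$, $N$ or $\rho$.

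Let $\mathcal H$ be a maximal $\zeta$-separated set among the real symmetric contractions within $\zeta/10$ of $\mathcal S$. It depends on $x^0$ only. The projections of its members onto $\mathcal S$ are $0.8\zeta$-separated and lie in the unit ball. So $\mathcal H$ has at most $(C/\zeta)^{2\dim\mathcal S}$ members.

Fix $v_j''$ so that this number is at most $e^{\rho pq/2}$ w.h.p. By (16) and a union bound, w.h.p.
$$\Phi(x,H)<5\zeta\quad\text{for all }H\in\mathcal H.\tag{18}$$

*Step 5: conclusion.* Suppose (12) fails. Along a subsequence we can then choose realizations in $\mathcal E_{\eta_p}$ for which (13) and (18) hold, and for which both $x$ and $x^0$ form models.

In the ultraproduct, $x$ has a zero block with $|R|,|U|\ge\delta$ and $|R|+|U|\ge1$. Embed $\mathcal M$ by means of $x$. By Lemma 2(1), there is a real projection $\Pi$ commuting with $\mathcal B$, with $\tau(\Pi)\in[\delta,1-\delta]$. In particular $\|\bar\Pi\|_2^2\ge\delta/2=50\zeta$.

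Compare $v_j''(x^0)$ successively with $v_j'(x^0)$, $v_j'(x)$ and $v_j$. Since $\Pi$ commutes with $v_j$, this gives
$$\sum_j\|[v_j''(x^0),\Pi]\|_2\le2\cdot\frac{4\zeta}{100}<\frac{\zeta}{10}.$$
Lift $\Pi$ to real projections $\Pi_p$. By (17), along the ultrafilter $\Pi_p$ is within $\zeta/10$ of $\mathcal S$. It is therefore within $\zeta$ of some $H_p\in\mathcal H$.

Since $\Pi$ commutes with the $w_i$, we also have $N\langle\Pi_p,L\Pi_p\rangle\le4/N+o(1)\le\zeta+o(1)$. Now (14) with $W=\bar\Pi_p$ gives
$$\Phi(x,H_p)\ge\|\bar\Pi_p\|_2^2-2\zeta-\zeta-o(1)\ge47\zeta-o(1).$$
This contradicts (18). ∎

*Proof of Theorem 2.* Take $\varepsilon,\delta$ from Proposition 1, and take $\eta$ from Proposition 3 for this $\delta$. Choose $c\le\min(\varepsilon,\eta,1)$, no larger than the constant of Proposition 1. Proposition 1 covers $\min(|R|,|U|)\le\delta$, and Proposition 3 covers the remaining pairs. ∎

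## 6. Proof of Theorem 1

**Item 1.** The pairs of square matrices $(F,G)$ with $FX_i=X_iG$ for all $i$ form a real algebra. Its dimension is at least $p^2+q^2-npq$, which tends to infinity.

For an invertible pair, the substitution $(P,Q)\mapsto(FPF^\top,G^{-\top}QG^{-1})$ changes $\ell$ by an additive constant. If a minimum exists, this constant is zero. If the minimum is also unique, the substitution fixes it. In coordinates where the minimizer is the identity, this means $FF^\top=\lambda I$ and $GG^\top=\lambda I$ for some $\lambda$.

Invertible pairs are dense in the algebra, so every pair has this form. Thus every non-zero pair is invertible. By Frobenius' theorem the algebra has dimension at most $4$, which is impossible for large $p$.

**Item 2.** By Theorem 2, w.h.p. the sample tuple $x$ is $(c,h)$-expanding with $h(u)=cu$, and $\|x\|_2\le2$. With $a=P^{-1}$ and $b=Q^{-1}$,
$$\ell/pq=\|y\|_2^2-\int\alpha-\int\beta .$$
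Minimizing over the overall scale leaves $1+\ln\|y\|_2^2$, considered on pairs with $\int\alpha=\int\beta=0$. Taking logarithms in (8) and integrating gives
$$\ln\|y\|_2^2\ge\int_0^1\big[\beta(t(u))-\beta(1-u)\big]\,du-C .$$
The integral is linear in the ordered eigenvalues of $\ln b$. Since $t(u)<1-u$, it is positive unless they are all equal. For fixed $q$, it therefore tends to infinity with $\|\ln b\|$. The symmetric argument applies to $a$. Thus the sublevel sets of $\ell$ are compact, and a minimum exists.

For uniqueness we follow Soloveychik and Trushin (2016). Along a geodesic, $\ell$ is a nonnegative combination of exponentials plus an affine function, so it is convex and analytic. Two minima would make it constant along a whole geodesic, contradicting compactness.

The FF iterates stay in a sublevel set. Each update is continuous and is the unique minimizer in its factor. So every limit point solves (1), and by geodesic convexity it is the minimum.

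**Item 3.** Let $(a,b)$ be the balancing of Proposition 2. Define $\nu_{n,\gamma}$ as the law of $-\xi_1-\xi_2$, where $\xi_1,\xi_2$ are independent and have the spectral laws of $\ln a$ and $\ln b$. Let $(a_p,b_p)$ be the normalized precision factors of $\widehat\Theta$. The measure $\widehat\nu$ is obtained from them in the same way.

These factors balance $x$ exactly. By (9) and the normalization, w.h.p. their quantile functions satisfy
$$|\alpha(u)|+|\beta(u)|\le C\ln^2(1/u_*),\qquad0<u<1.\tag{19}$$

Suppose $\widehat\nu$ does not converge weakly in probability to $\nu_{n,\gamma}$. Along a subsequence, we can then choose realizations such that:

- $\widehat\nu$ stays outside a weak neighborhood of $\nu_{n,\gamma}$;
- the conclusion of Theorem 2 and the bound (19) hold;
- the truncated tuples $x'$ of (5) form a model, and $\|x-x'\|_2\to0$.

This real model is stable, because $x$ is expanding. Relation (10) holds with $x'$ in place of $x$, up to a vanishing error in $\|\cdot\|_2$. So $(a_p,b_p)$ define a normalized balancing in the ultraproduct. By Lemma 2(3), it equals $(a,b)$. Hence $\widehat\nu\to\nu_{n,\gamma}$ along the ultrafilter, a contradiction.

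Finally, every power of the right side of (19) is integrable on $(0,1)$. So all moments of $\nu_{n,\gamma}$ are finite, and the moments of $\widehat\nu$ converge to them in probability. ∎

## References

Améndola, C., Kohn, K., Reichenbach, P. and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM J. Appl. Algebra Geom.* 5.

Anderson, G., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.

Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.

Connes, A. (1976). Classification of injective factors. *Ann. of Math.* 104.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5.

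Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Ann. Statist.* 49.

Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Ann. Statist.* 54.

Gurvits, L. (2004). Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69.

Hayes, B. (2022). A random matrix approach to the Peterson–Thom conjecture. *Indiana Univ. Math. J.* 71.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Komlós, J. (1967). On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.* 2.

Livshyts, G. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* 145.

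McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics.*

Nelson, E. (1974). Notes on non-commutative integration. *J. Funct. Anal.* 15.

Popa, S. (2007). On Ozawa's property for free group factors. *Int. Math. Res. Not.*

Roś, B.,Ijma, F., de Munck, J. and de Gunst, M. (2016). Existence and uniqueness of the maximum likelihood estimator for models with a Kronecker product covariance structure. *J. Multivariate Anal.* 143; arXiv:1410.2118.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218.

Soloveychik, I. and Trushin, D. (2016). Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. *J. Multivariate Anal.* 149; arXiv:1512.00336.

Sung, B. and Hoff, P. (2025). Testing separability of high-dimensional covariance matrices. arXiv:2506.17463.

Szarek, S. (1982). Nets of Grassmann manifold and orthogonal group. *Proceedings of Research Workshop on Banach Space Theory*, University of Iowa.
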